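# The Minimax Risk of Optimal Transport Trajectory Inference without Metacell Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Zhang, Zhang and Kong (2025) show that metacell optimal transport estimates growth rates and transitions at the rate $N^{-1/2}$, provided that an oracle assigns each cell to its true state. We determine what can be achieved without this oracle. Each of two snapshots contains $N$ cells from at most $m$ states in a ball of radius $M$, observed with known Gaussian noise. The dimension, the noise level and the entropic parameter $\lambda_0$ are fixed, and entropy is measured relative to the product of the marginals. For the growth function and the transition density in supremum norm, we give one explicit formula for the minimax risk. It holds for all $m$, up to a factor $e^{O(\sqrt k)}$, where $k\asymp\min(m,\log N/\log\log N)$. The rate $N^{-1/2}$ is attainable exactly when $m$ is bounded, and then needs no separation between states. For $m\sim a\log N/\log\log N$, the risk is $N^{-(1/2-a)_++o(1)}$. For $a>1/2$ and all larger $m$, it is
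$$\exp\Big\{-\Big(\operatorname{arsinh}\frac{\pi\lambda_0}{4M^2}+o(1)\Big)\frac{\log N}{\log\log N}\Big\}.$$
The results cover both semi-relaxed and balanced entropic transport.

## 1 Introduction

Sequencing destroys the cell it measures, so a developmental study sees different cells at each time point. Optimal transport (OT) links these snapshots and returns two quantities of biological interest: how fast each state grows, and which earlier states a later cell descends from (Schiebinger et al., 2019). Measurements of single cells are noisy. The TIMO method of Zhu et al. (2025) therefore groups cells into metacells (Baran et al., 2019) and solves a semi-relaxed OT problem between their centroids.

The relevant theory falls into two groups. The first studies OT from direct samples. It includes limit laws and parametric rates for entropic plans (Klatt et al., 2020; Rigollet and Stromme, 2025), their unbalanced counterparts (Andrade et al., 2026), and minimax rates for transport–growth pairs (Ponnoprat et al., 2026). The second studies the recovery of a latent distribution from noisy samples. For $m$ states on the line, the optimal Wasserstein rate is only $N^{-1/(4m-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020).

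Zhu et al. obtain root-$N$ rates, asymptotic normality and bootstrap consistency despite the noise. They assume that $m$ is fixed and that all metacell labels are correct. They motivate a finite number of states by the fact that $O(\log N)$ components can mimic a general Gaussian mixture (Polyanskiy and Wu, 2020), and they leave the cost of learning the metacells open. This raises two questions. Can the oracle be removed? If so, does the theory extend to as many as $\log N$ states?

Under known Gaussian noise and fixed regularization, we answer both for the growth function and the transition density. For bounded $m$, a moment estimator attains the rate $N^{-1/2}$ without labels, even when the states themselves cannot be recovered at that rate. The best possible constant, however, grows like $\sqrt{(2m-1)!}$ times an explicit exponential. Every polynomial rate is lost once $m$ reaches $\frac12\log N/\log\log N$. With labels, the rate there is still $N^{-1/2+o(1)}$. We obtain matching exponents below, at and above this threshold. The main tool is an extremal inequality for Cauchy transforms of measures with few atoms.

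Section 2 describes the data, and Section 3 defines the targets and the estimator. Section 4 analyzes an example that turns out to be nearly least favorable. Section 5 states the theorems, and Section 6 discusses their limits. Proofs are in the Supplementary Materials.

## 2 Single-cell data without labels

Let $B=\{x\in\mathbb R^D:|x|\le M\}$. Let $\mathcal P_m$ be the set of probability measures on $B$ supported on at most $m$ points, and let $\mathcal P_\infty$ contain all probability measures on $B$. The states at two consecutive times have laws $P$ and $Q$. We observe
$$X_{t,i}=\mu_{t,i}+\sigma Z_{t,i},\qquad t=0,1,\quad i=1,\dots,N,\tag{1}$$
where $\mu_{0,i}\sim P$, $\mu_{1,i}\sim Q$ and $Z_{t,i}\sim\mathcal N(0,I_D)$ are all independent. We are not told which cells share a state.

Zhu et al. allow unknown bounded noise. Without labels, such noise cannot be distinguished from biological variation. We therefore use the Gaussian model from their motivating argument, with $\sigma$ known.

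## 3 Method

### 3.1 Optimal transport

Fix $\lambda_0>0$ and $0<\lambda_1\le\infty$. Among couplings $\Pi$ with second marginal $Q$, minimize
$$\int|x-y|^2\,d\Pi+\lambda_0\,\mathrm{KL}(\Pi\,\|\,P\otimes Q)+\lambda_1\,\mathrm{KL}(\Pi_x\,\|\,P),\tag{2}$$
where $\Pi_x$ is the first marginal. The case $\lambda_1=\infty$ is balanced entropic OT.

Put $\alpha=\lambda_1/(\lambda_0+\lambda_1)\in(0,1]$ and $K(x,y)=\exp\{(2x\cdot y-|x|^2)/\lambda_0\}$. The usual scaling equations (Chizat et al., 2018) take the form
$$e^{\psi(y)}=\int K(x,y)e^{-\alpha\varphi(x)}P(dx),\qquad e^{\varphi(x)}\propto\int K(x,y)e^{-\psi(y)}Q(dy),\qquad\varphi(0)=0.\tag{3}$$
They have a unique continuous solution on $B$ (Section S1). Our targets are the *transition density* and the *growth function*
$$\rho(x,y)=K(x,y)e^{-\alpha\varphi(x)-\psi(y)},\qquad g(x)=\int\rho(x,y)\,Q(dy).$$
The minimizer of (2) is $\rho\,d(P\otimes Q)$. A cell in state $y$ has ancestor distribution $\rho(x,y)P(dx)$, and state $x$ has relative growth rate $g(x)$.

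### 3.2 Metacell

If $P$ and $Q$ have atoms $x_i,y_j$ with masses $p_i,q_j$, the transport matrix has entries $p_iq_j\rho(x_i,y_j)$. Without labels, the masses of two nearly coincident states cannot be learned separately, so this matrix cannot be estimated uniformly. This is why we estimate the functions $g$ and $\rho$.

TIMO measures entropy relative to counting measure. Its objective differs from (2) by a constant and the term $\lambda_0\sum_ir_i\log p_i$, where $r_i$ are the row sums. The two problems agree when the $p_i$ are equal, as they are in our lower bound. For unequal $p_i$, the TIMO target is not a function of $P$ and $Q$: two copies of one state receive masses $r_i\propto p_i^\alpha$, and unlabeled data carry no information about the split. Formulation (2) removes this ambiguity.

### 3.3 A moment estimator

For a multi-index $\gamma$, let $H_\gamma(x)=\prod_d\sigma^{\gamma_d}\mathrm{He}_{\gamma_d}(x_d/\sigma)$, where $\mathrm{He}_j$ is the monic Hermite polynomial for the standard normal law. Then $\mathbb E H_\gamma(\mu+\sigma Z)=\mu^\gamma$. For a sequence $v=(v_\gamma)$, define
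$$\|v\|^2=\sum_\gamma\frac{v_\gamma^2\,e^{-2L\sqrt{|\gamma|}}}{\gamma!\,\sigma^{2|\gamma|}},\qquad L=1+M/\sigma.$$
We identify a signed measure on $B$ with its moment sequence. Let $\hat v_{t,\gamma}=N^{-1}\sum_iH_\gamma(X_{t,i})$, and set
$$\hat P\in\arg\min_{P'\in\mathcal P_m}\|P'-\hat v_0\|,\qquad\hat Q\in\arg\min_{Q'\in\mathcal P_m}\|Q'-\hat v_1\|.\tag{4}$$
The minima exist by weak compactness. Solving (3) for $(\hat P,\hat Q)$ gives $(\hat g,\hat\rho)$. This is a weighted form of the denoised method of moments of Wu and Yang (2020). It never assigns a cell to a metacell.

## 4 Analysis of an Example

Let $e_1$ be the first coordinate vector, and put
$$P^*=\tfrac12(\delta_{Me_1}+\delta_{-Me_1}),\qquad b=\frac{\pi\lambda_0}{4M}.$$
For $P=P^*$, equations (3) give
$$\rho(Me_1,y)=1+\tanh\Big(\frac{\pi y_1}{2b}-\theta\Big),\qquad\theta=\frac\alpha2\{\varphi(Me_1)-\varphi(-Me_1)\}.\tag{5}$$
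This function is analytic in $y_1$, but it has poles at distance $b$ from the real axis. The poles make the growth rate sensitive to high moments of $Q$, which the noise conceals.

Take an odd integer $k$ and $0<h\le M$. Let $Q_\pm$ be the law of $\pm h\cos(2\pi J/k)\,e_1$, where $J$ is uniform on $\{1,\dots,k\}$. Each law has $(k+1)/2$ states, all of mass at least $1/k$.

**Proposition 1.** *The squared Hellinger distance between $Q_+*\mathcal N(0,\sigma^2I_D)$ and $Q_-*\mathcal N(0,\sigma^2I_D)$ is at most $C(h/2\sigma)^{2k}/k!$, where $C$ depends only on $M/\sigma$. Moreover,*
$$\Delta:=\Big|\int\tanh\frac{\pi y_1}{2b}\,Q_+(dy)\Big|\ge\frac{4b}{\pi\sqrt{b^2+h^2}}\exp\Big\{-k\operatorname{arsinh}\frac bh\Big\}.$$

The first bound limits how large $h$ can be while $N$ cells still fail to distinguish the two populations. The second measures how far apart their trajectories are.

## 5 Theoretical Analysis

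We make the following assumptions.

**(A1)** The data follow (1) with $P,Q\in\mathcal P_m$, where $1\le m\le\infty$ may depend on $N$.

**(A2)** The quantities $D,M,\sigma,\lambda_0$ are positive, fixed and known, and $N\ge4\sigma^2/M^2$.

Unless stated otherwise, positive constants $c,C$ depend only on $D,M,\sigma,\lambda_0$. With suprema over $B$ and $B\times B$, define
$$\ell(\hat g,\hat\rho)=\|\hat g-g\|_\infty+\|\hat\rho-\rho\|_\infty,\qquad R_{N,m}=\inf_{\hat g,\hat\rho}\ \sup_{P,Q\in\mathcal P_m}\mathbb E\,\ell(\hat g,\hat\rho).$$
The numbers $h_j=2\sigma(j!/N)^{1/(2j)}$ increase to infinity. Let $k_N$ be the largest odd $j$ with $h_j\le M$, and set
$$k=\min(2m-1,k_N),\qquad\Psi=\exp\Big\{-k\operatorname{arsinh}\frac b{h_k}\Big\}=\sqrt{\frac{k!}N}\Bigg(\frac{2\sigma}{b+\sqrt{b^2+h_k^2}}\Bigg)^k.\tag{6}$$

**Theorem 1.** *Under (A1) and (A2), $R_{N,m}\ge c\Psi$, even if $P=P^*$ is known.*

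*If $\lambda_1<\infty$, the bound holds for estimating the single growth rate $g(Me_1)$, with $c$ depending also on $\lambda_1$. In that case, any confidence interval for $g(Me_1)$ with coverage at least $0.95$ for all $Q\in\mathcal P_m$ has, for some such $Q$, length at least $c\Psi$ with probability at least $0.4$.*

Since $P^*$ has equal masses, the second part applies to the growth rate exactly as Zhu et al. define it. The next theorem shows that the example is nearly the hardest one, in every dimension.

**Theorem 2.** *Under (A1) and (A2), the estimator (4) satisfies*
$$\sup_{P,Q\in\mathcal P_m}\mathbb E\,\ell(\hat g,\hat\rho)\le e^{C\sqrt k}\,\Psi.$$
*For each $\delta\in(0,1)$, there is also an estimator that does not use $m$ and has loss at most $\delta^{-1/2}e^{C\sqrt k}\Psi$ with probability at least $1-\delta$, for every $m$ and all $P,Q\in\mathcal P_m$.*

Together, the theorems give, uniformly in $m$ and $\lambda_1$,
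$$\log R_{N,m}=-k\operatorname{arsinh}(b/h_k)+O(\sqrt k).$$
The leading term depends on neither $D$ nor $\lambda_1$.

**Corollary 1.** *Assume (A1) and (A2), let $N\to\infty$, and write $L_N=\log N/\log\log N$.*

1. *$R_{N,m}=O(N^{-1/2})$ if and only if $m$ stays bounded.*
2. *If $m\to\infty$ and $\limsup m/L_N<1/2$, then*
$$R_{N,m}=\sqrt{\frac{(2m-1)!}N}\Big(\frac{4M\sigma}{\pi\lambda_0}+o(1)\Big)^{2m-1}.$$
3. *If $m/L_N\to a\in[0,\infty)$, then $R_{N,m}=N^{-(1/2-a)_++o(1)}$.*
4. *If $\liminf m/L_N>1/2$, including the case $m=\infty$, then*
$$R_{N,m}=\exp\Big\{-\Big(\operatorname{arsinh}\frac{\pi\lambda_0}{4M^2}+o(1)\Big)L_N\Big\}.$$

With oracle labels, plugging in the centroids has risk at most $C\sqrt{m/N}$ (Section S1). Thus at $m\asymp\log N$, the labels make the difference between a nearly parametric rate and no polynomial rate. Without labels, assuming $\log N$ states gives the same leading exponent as placing no limit on their number.

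The closest earlier work concerns Gaussian mixtures. Lower bounds by moment matching go back to Lepski et al. (1999) and Cai and Low (2011). The scale $L_N$ for the number of estimable moments appears in the latter paper and in Wu and Yang (2020). For fixed $m$, Wu and Yang (2020) and Doss et al. (2023) show that the first $2m-1$ moments control the others, which is the mechanism behind the root-$N$ rate in part 1. Zhang and Volgushev (2026) obtain parametric rates for moments of the nonparametric maximum likelihood estimator at a finitely supported truth. Han et al. (2021) obtain polynomial rates in Gaussian-smoothed Wasserstein distance, whose test functions are entire. Part 4 shows that entropic smoothing does not give such rates.

To our knowledge, these works do not identify the sharp dependence on $m$ for a transport target. Doing so requires using the number of atoms and the bound on total mass simultaneously, which is the role of Lemma 2 below.

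## 6 Discussion

Under known Gaussian noise, the oracle can be removed at no cost in rate for a bounded number of states, provided that one estimates growth and transition functions. No estimator extends that rate to a growing number of states. This applies to every algorithm for constructing metacells from the data in (1).

The results have several limitations. They concern the worst case, and well-separated states are easier. The constants deteriorate as $\lambda_0$ or $\sigma$ decreases, so the bounds are not numerical predictions for a particular atlas. We do not claim that (4) can be computed efficiently. We also leave open the exact size of the $O(\sqrt k)$ term and the case of unknown $\sigma$.

## Supplementary Materials

We repeatedly use
$$0\le\operatorname{arsinh}u-\operatorname{arsinh}v\le\log(u/v),\qquad u\ge v>0.\tag{7}$$
For a signed measure $\mu$ on $\mathbb R$, write $\mathcal C_\mu(\zeta)=\int(\zeta-x)^{-1}\mu(dx)$. For any polynomial $W$,
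$$W(\zeta)\,\mathcal C_\mu(\zeta)=A(\zeta)+\int\frac{W(x)}{\zeta-x}\,\mu(dx),\qquad A(\zeta):=\int\frac{W(\zeta)-W(x)}{\zeta-x}\,\mu(dx).\tag{8}$$
In particular, $\mathcal C_\mu=A/W$ if $W$ vanishes on the support of $\mu$.

### S1 The scaling equations and their stability

We use the classical contraction argument for matrix scaling (Franklin and Lorenz, 1989), in the seminorm $\operatorname{osc}u=\sup_Bu-\inf_Bu$. Put
$$S_Qu(x)=\log\int K(x,y)e^{-u(y)}Q(dy),\qquad T_Pu(y)=\log\int K(x,y)e^{-u(x)}P(dx),$$
and let $c_0=\sup_{B\times B}|\log K|$.

The derivative of $S_Qu(x)$ in a direction $v$ is minus the mean of $v$ under a probability measure. That measure dominates $e^{-2c_0}$ times a probability measure independent of $x$. Hence $S_Q$ contracts oscillations by the factor $\chi=1-e^{-2c_0}$, and so does $T_P$. Banach's theorem on $\{\varphi\in C(B):\varphi(0)=0\}$ gives a unique solution of (3). It satisfies $\|\varphi\|_\infty\le2c_0$ and $\|\psi\|_\infty\le3c_0$.

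By (3), $g\propto e^{(1-\alpha)\varphi}$. For finite $\lambda_1$, it follows that $|x-y|^2+\lambda_0\log\rho+\lambda_1\log g$ depends only on $y$. The objective at any feasible $\Pi'$ therefore exceeds its value at $\Pi=\rho\,d(P\otimes Q)$ by $\lambda_0\mathrm{KL}(\Pi'\|\Pi)+\lambda_1\mathrm{KL}(\Pi'_x\|\Pi_x)$. For $\lambda_1=\infty$, we have $g=1$, and the same argument applies without the $\lambda_1$ terms.

Let $\mathcal F$ be the class of functions holomorphic on $\{z\in\mathbb C^D:|\operatorname{Im}z|<b\}$ that satisfy
$$|f(z)|\le\frac{\exp(4M|\operatorname{Re}z|/\lambda_0)}{1-|\operatorname{Im}z|/b}.$$
Write $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\nu|$.

**Lemma 1.** *If $(g',\rho')$ corresponds to $(P',Q')$, then*
$$\|g-g'\|_\infty+\|\rho-\rho'\|_\infty\le CE,\qquad E:=\|P-P'\|_{\mathcal F}+\|Q-Q'\|_{\mathcal F}.$$

*Proof.* For a probability measure $U$ on $B$, let $Z_U(z)=\int e^{2x\cdot z/\lambda_0}U(dx)$. If $|\operatorname{Im}z|<b$, then
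$$\operatorname{Re}Z_U(z)\ge e^{-2M|\operatorname{Re}z|/\lambda_0}\cos\frac{\pi|\operatorname{Im}z|}{2b}\ge e^{-2M|\operatorname{Re}z|/\lambda_0}\Big(1-\frac{|\operatorname{Im}z|}b\Big).$$
By (3), $e^\psi=e^{\psi(0)}Z_U$ and $e^{\varphi(x)}=e^{-x\cdot x/\lambda_0}Z_{U'}(x)$ for two such measures. Using the principal power of $Z_{U'}$, we see that $K(x,\cdot)e^{-\psi}$ and $K(\cdot,y)e^{-\alpha\varphi}$ belong to $C\mathcal F$ for all $x,y\in B$. On $B$, they are also bounded below by $c$. Thus
$$\|S_Q\psi-S_{Q'}\psi\|_\infty+\|T_P(\alpha\varphi)-T_{P'}(\alpha\varphi)\|_\infty\le CE.$$
Contraction gives
$$\operatorname{osc}(\varphi-\varphi')\le CE+\chi\operatorname{osc}(\psi-\psi'),\qquad\operatorname{osc}(\psi-\psi')\le CE+\chi\operatorname{osc}(\varphi-\varphi').$$
Since $\varphi(0)=\varphi'(0)$, we get $\|\varphi-\varphi'\|_\infty\le CE$. The map $T_{P'}$ is nonexpansive in supremum norm, so $\|\psi-\psi'\|_\infty\le CE$ as well. The claim follows from the formula for $\rho$ and from $g=\exp(S_Q\psi-\alpha\varphi)$. ∎

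By Cauchy's estimate, $\mathcal F$ is uniformly bounded and Lipschitz on $B$. Suppose that labels are available, and let $\hat P$ place the empirical proportions $\hat p_i$ at the centroids, projected onto $B$. Then
$$\mathbb E\|\hat P-P\|_{\mathcal F}\le C\,\mathbb E\sum_{i\le m}\Big(|\hat p_i-p_i|+\sqrt{\hat p_i/N}\Big)\le C\sqrt{m/N}.$$
The same holds for $Q$. This proves the labeled bound quoted in Section 5.

### S2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Only the first coordinate matters, so take $D=1$. Expanding powers of the cosine shows that the $j$th moment of $Q_+$ is
$$s_j=(h/2)^j\sum_{i:\ k\mid j-2i}\binom ji.$$
It vanishes for odd $j<k$. Also $s_k=2(h/2)^k$, and $0\le s_j\le2(l+1)\binom jl(h/2)^j$ for $j=k+2l$.

Relative to $\mathcal N(0,\sigma^2)$, the two noisy laws have densities
$$f_\pm(x)=\sum_j(\pm1)^j\frac{s_j}{\sigma^jj!}\mathrm{He}_j(x/\sigma).$$
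Their sum is $2\int\cosh(xy/\sigma^2)e^{-y^2/2\sigma^2}Q_+(dy)\ge2e^{-M^2/2\sigma^2}$. We have $(\sqrt{f_+}-\sqrt{f_-})^2\le(f_+-f_-)^2/(f_++f_-)$. By Hermite orthogonality, the squared Hellinger distance is therefore at most $C\sum_{j\text{ odd}}s_j^2/(\sigma^{2j}j!)$. For $j=k+2l$,
$$\frac1{j!}\binom jl^2=\frac1{k!\,l!^2}\prod_{i=1}^l\frac{k+l+i}{k+i}\le\frac{4^l}{k!\,l!^2}.$$
Summing over $l$ and using $h\le M$ proves the first claim.

The measure $\mu=Q_+-Q_-$ is supported on the points $h\cos(j\pi/k)$, $0\le j\le k$. These are the zeros of the monic polynomial
$$W(\zeta)=(\zeta^2-h^2)(h/2)^{k-1}U_{k-1}(\zeta/h),$$
where $U_{k-1}$ is the Chebyshev polynomial of the second kind. Since $\mu$ annihilates polynomials of degree less than $k$, (8) gives $\mathcal C_\mu=4(h/2)^k/W$.

Evaluate this at $\zeta=iu$ with $u>0$. The identity $U_{k-1}(i\sinh G)=(-1)^{(k-1)/2}\cosh(kG)/\cosh G$ yields
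$$\int\frac y{y^2+u^2}\,Q_+(dy)=-\tfrac12\,\mathcal C_\mu(iu)=\frac{(-1)^{(k-1)/2}}{\sqrt{u^2+h^2}\,\cosh\{k\operatorname{arsinh}(u/h)\}}.$$
Now integrate the locally uniformly convergent expansion
$$\tanh\frac{\pi y}{2b}=\frac{4b}\pi\sum_{j=1,3,5,\dots}\frac y{y^2+j^2b^2}.$$
All the resulting terms have the same sign. Keeping only $j=1$ proves the second claim. ∎

*Proof of Theorem 1.* Take $k$ from (6) and $h=\eta^{1/k}h_k$, where $\eta\in(0,1)$ is a constant. Then $Q_\pm\in\mathcal P_m$, and the squared Hellinger distance in Proposition 1 is at most $C\eta^2/N$. For small enough $\eta$, the laws of the full data under $(P^*,Q_\pm)$ are within total variation $1/2$. Proposition 1 and (7) give $\Delta\ge c\Psi$.

Under $Q_+$, let $\theta$ be as in (5) and put $\tau=g(Me_1)-1$. By symmetry and uniqueness in (3), the corresponding values under $Q_-$ are $-\theta$ and $-\tau$. Since
$$\tau=\int\tanh\Big(\frac{\pi y_1}{2b}-\theta\Big)Q_+(dy),$$
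we have $|\tau|+|\theta|\ge\Delta$. The two values of the pair $(g(Me_1),\rho(Me_1,0))$ are at $\ell_1$ distance $2|\tau|+2\tanh|\theta|$. This is at least $\Delta$, because $\Delta\le1$ and $2\tanh|\theta|\ge\min(|\theta|,1)$. Le Cam's two-point bound gives $R_{N,m}\ge\Delta/8$.

If $\lambda_1<\infty$, then $g\propto e^{(1-\alpha)\varphi}$ and $g(\pm Me_1)=1\pm\tau$ give $\theta=(\lambda_1/\lambda_0)\operatorname{artanh}\tau$. Treating $|\tau|\le1/2$ and $|\tau|>1/2$ separately, we obtain $|\tau|\ge\Delta/(2+2\lambda_1/\lambda_0)$. The two-point bound therefore applies to $g(Me_1)$ alone. Finally, under $Q_+$ a valid interval contains both $1+\tau$ and $1-\tau$ with probability at least $1-0.05-0.05-0.5=0.4$. ∎

### S3 An extremal inequality

In this section, $b,h>0$ are arbitrary. The measure $Q_+-Q_-$ shows that the exponent in the following lemma is exact.

**Lemma 2.** *Let $W$ be monic of degree $n\ge1$ with real zeros. Let $\mu$ be a real signed measure supported on those zeros, with $|\mu|(\mathbb R)\le V$, and write $\mathcal C_\mu=A/W$. Suppose that $x_0\in\mathbb R$ and*
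$$|A(\zeta)|\le V(h/2)^{n-1}\qquad\text{whenever }|\zeta-x_0|\le8\sqrt{b^2+h^2}.$$
*Then*
$$|\mathcal C_\mu(x_0\pm ib)|\le\frac{2nV}b\exp\Big\{-(n-1)\operatorname{arsinh}\frac bh\Big\}.$$

*Proof.* By translation and conjugation, it suffices to treat $x_0=0$ and the point $ib$. We may assume $A\not\equiv0$. Put $G=\operatorname{arsinh}(b/h)$, $q=e^{-2G}$ and $t=\tanh G=(1-q)/(1+q)$. Consider the Poisson kernel
$$p(\phi)=1+2\sum_{j\ge1}(-q)^j\cos2j\phi=\frac{b\sqrt{b^2+h^2}}{b^2+h^2\cos^2\phi}\ge t.$$
Let $\beta$ be the image of $(p(\phi)-t)\,d\phi/\pi$ on $[0,\pi]$ under $y=h\cos\phi$. It has mass $1-t$ and density
$$\frac{t\sqrt{h^2-y^2}}{\pi(b^2+y^2)}\le(1-t)\frac{e^G}{\pi b},\qquad|y|\le h.\tag{9}$$
This is an equilibrium measure for the external field $\log|x-ib|$, in the sense of Saff and Totik (1997). We compare $W$, $A$ and $\mathcal C_\mu$ with their logarithmic integrals against $\beta$.

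*Step 1: the denominator.* Write a real number $x$ as $h(w+w^{-1})/2$, where either $|w|=1$ or $w=\pm e^s$ with $s>0$. Integrating the Fourier series
$$\log|h\cos\phi-x|=\log(h|w|/2)-2\sum_{j\ge1}j^{-1}\operatorname{Re}(w^{-j})\cos j\phi$$
gives
$$\int\log|y-x|\,\beta(dy)=(1-t)\log(h|w|/2)+\log|1+qw^{-2}|.$$
Also $|ib-x|^2=(h/2)^2e^{2G}(1+qw^2)(1+qw^{-2})$. Hence
$$\log|ib-x|-\int\log|y-x|\,\beta(dy)-G-t\log\frac h2=\frac12\log\Big|\frac{1+qw^2}{1+qw^{-2}}\Big|-(1-t)\log|w|.$$
The right side vanishes when $|w|=1$. For $w=\pm e^s$, its derivative in $s$ is
$$t-\frac{1-q^2}{1+2q\cosh2s+q^2}\ge0.$$
The right side is therefore always nonnegative. Summing over the zeros of $W$ gives
$$\log|W(ib)|\ge\int\log|W|\,d\beta+nG+nt\log(h/2).\tag{10}$$

*Step 2: the numerator.* Let $S=V(h/2)^{n-1}$ and $\Lambda=G+2$. The function
$$u(w)=\log\big|A\big(h(w+w^{-1})/2\big)/S\big|$$
is subharmonic on $\mathbb C\setminus\{0\}$. It is nonpositive on the annulus $1\le|w|\le e^\Lambda$, because $h\cosh\Lambda\le e^2\sqrt{b^2+h^2}$.

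The point $w=ie^G$ corresponds to $ib$. By separation of variables, harmonic measure from this point has the following density on the inner circle, with respect to $d\phi/2\pi$:
$$1-\frac G\Lambda+2\sum_{j\ge1}\frac{\sinh j(\Lambda-G)}{\sinh j\Lambda}\cos j(\phi-\pi/2).$$
Let $\omega$ be the even part of this density. Since $u(e^{i\phi})$ is even and $u\le0$ on the outer circle,
$$u(ie^G)\le\frac1\pi\int_0^\pi u(e^{i\phi})\,\omega(\phi)\,d\phi.$$
Convexity of $\sinh$ gives $\sinh(2jG)/\sinh(2j\Lambda)\le G/\Lambda$. Therefore
$$p(\phi)-\omega(\phi)=\frac G\Lambda+2\sum_{j\ge1}(-1)^je^{-2j\Lambda}\frac{\sinh2jG}{\sinh2j\Lambda}\cos2j\phi\le\frac G\Lambda\coth\Lambda\le t.$$
The last step uses $G\coth G\le G+1=\Lambda-1\le\Lambda\tanh\Lambda$. Thus $\omega\ge p-t$. As $u\le0$, we conclude that
$$\log|A(ib)|\le t\log S+\int\log|A|\,d\beta.\tag{11}$$

*Step 3: the ratio.* Let $d(y)$ be the distance from $y$ to the zeros of $W$, so that $|\mathcal C_\mu(y)|\le V/d(y)$. By (9), the probability measure $\beta/(1-t)$ gives the set $\{d\le r\}$ mass at most $2nre^G/(\pi b)$. Integrating this tail bound gives
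$$\int\log|\mathcal C_\mu|\,d\beta\le(1-t)\Big\{1+\log\frac{2nVe^G}{\pi b}\Big\}\le(1-t)\log\frac{2nVe^G}b.$$
Subtracting (10) from (11), we obtain
$$\log|\mathcal C_\mu(ib)|\le t\log\frac{2V}h+(1-t)\log\frac{2nVe^G}b-nG.$$
The inequality $2/h\le e^G/b$ completes the proof. ∎

### S4 Proof of Theorem 2

**Lemma 3.** *Let $k$ and $\Psi$ be as in (6). If $\nu$ is the difference of two elements of $\mathcal P_m$, then*
$$\|\nu\|_{\mathcal F}\le e^{C\sqrt k}\,\Psi\,(1+\sqrt N\|\nu\|).$$

*Proof.* Write $h=h_k$ and $n=k+1$, and put $b'=b(1-\frac1{2k})$ and $b''=b(1-\frac1{4k})$. Define $\varepsilon>0$ by
$$2\varepsilon\sigma^2\sqrt D\,e^{2L}=\frac1{2\sqrt k},$$
and let $\tilde\nu(dx)=e^{\varepsilon|x|^2}\nu(dx)$. This tilt will make the test functions integrable in Step 3. Fix a unit vector $v$, and let $\mu$ be the image of $\tilde\nu$ under $x\mapsto v\cdot x$. Then $\mu$ is supported on $[-M,M]$ and $|\mu|(\mathbb R)\le C$.

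*Step 1: moments.* By the definition of $\|\cdot\|$, the tensor $\int x^{\otimes j}d\nu$ has Frobenius norm at most $\|\nu\|\sigma^j\sqrt{j!}\,e^{L\sqrt j}$. The tensor $v^{\otimes j}\otimes I_D^{\otimes l}$ has norm $D^{l/2}$. Expand the tilt in powers of $\varepsilon$, and use $\sqrt{(j+2l)!/j!}\le\prod_{i=1}^l(j+2i)$. For $j\le k$, this gives
$$\Big|\int x^jd\mu\Big|\le\|\nu\|\sigma^j\sqrt{j!}\,e^{L\sqrt j}\sum_{l\ge0}\frac{(\varepsilon\sigma^2\sqrt De^{2L})^l}{l!}\prod_{i=1}^l(j+2i).$$
The series equals $(1-\frac1{2\sqrt k})^{-j/2-1}\le e^{2\sqrt k}$. We also have $\sigma^k\sqrt{k!}=\sqrt N(h/2)^k$ and $k!/(k-r)!\ge(k/e)^r$. Hence
$$\Big|\int x^{k-r}d\mu\Big|\le e^{C\sqrt k}\sqrt N\|\nu\|\,(h/2)^k\Big(\frac{\sqrt e}{\sigma\sqrt k}\Big)^r,\qquad0\le r\le k.\tag{12}$$

Let $W(x)=\sum_iw_ix^{n-i}$ be any monic polynomial of degree $n$ with all zeros in $[-M,M]$. Then $|w_i|\le(nM)^i/i!$, and the polynomial in (8) is
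$$A(\zeta)=\sum_{i+l\le k}w_i\zeta^l\int x^{k-i-l}d\mu.$$
Apply (12) with $|\zeta|\le10(M+b)$. The sum over $i$ contributes a factor $e^{C\sqrt k}$. The sum over $l$ contributes $\sum_{l\le k}(C/\sqrt k)^l$, which is bounded uniformly in $k$. Thus, with $V=e^{C\sqrt k}(1+\sqrt N\|\nu\|)$,
$$|\mu|(\mathbb R)\le V,\qquad|A(\zeta)|\le V(h/2)^k\quad\text{for }|\zeta|\le10(M+b).\tag{13}$$

*Step 2: the Cauchy transform.* Let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}\zeta|\le2M+b$, $|\operatorname{Im}\zeta|\le b'$. We claim that
$$\sup_\Gamma|\mathcal C_\mu|\le CkV\Psi.\tag{14}$$

Suppose first that $k=2m-1$. Then $\mu$ has at most $n$ atoms, and we choose $W$ to vanish at all of them. On the horizontal sides, apply Lemma 2 with $b'$ in place of $b$; its hypothesis follows from (13). By (7), replacing $b'$ by $b$ in the exponent costs at most $(b/b')^k\le2$. On the vertical sides, $|W|\ge(M+b)^n$, and (14) follows from (13) and $\Psi\ge\{h/(2M+2b)\}^k$.

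Otherwise $k=k_N$, so $h_{k+2}>M$. By the definition of $h_j$, this implies
$$(M/h)^k\le(2\sigma/M)^2(k+2).\tag{15}$$
Take $W(x)=2(M/2)^nT_n(x/M)$, where $T_n$ is the Chebyshev polynomial of the first kind. On $[-M,M]$ we have $|W|\le2(M/2)^n$.

Each $\zeta\in\Gamma$ is at distance at least $b'$ from $[-M,M]$. It can be written as $M\cosh(s+i\phi)$ with $s\ge\operatorname{arsinh}(b'/M)$, and then $|T_n(\zeta/M)|\ge\sinh ns$. Equations (8) and (13), followed by (7), give
$$|\mathcal C_\mu(\zeta)|\le CVe^{-k\operatorname{arsinh}(b'/M)}\le CV\Psi\Big(\frac{bM}{b'h}\Big)^k.$$
Together with (15), this proves (14).

*Step 3: Fourier inversion.* By Cauchy's formula, $\int e^{irx}d\mu=(2\pi i)^{-1}\oint_\Gamma e^{ir\zeta}\,\mathcal C_\mu(\zeta)\,d\zeta$. Since $v$ was arbitrary, (14) yields
$$\Big|\int e^{i\xi\cdot x}\,\tilde\nu(dx)\Big|\le CkV\Psi e^{b'|\xi|},\qquad\xi\in\mathbb R^D.$$
For $f\in\mathcal F$, put $F(z)=f(z)e^{-\varepsilon z\cdot z}$. When $|y|\le b''$,
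$$\int|F(x+iy)|\,dx\le Ck\int e^{4M|x|/\lambda_0-\varepsilon|x|^2}dx\le e^{C\sqrt k}.$$
The Gaussian decay allows us to shift the contour in $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$ by $-ib''\xi/|\xi|$. This gives $|\hat F(\xi)|\le e^{C\sqrt k}e^{-b''|\xi|}$. By Fourier inversion,
$$\Big|\int f\,d\nu\Big|=\Big|\int F\,d\tilde\nu\Big|\le e^{C\sqrt k}V\Psi\int_{\mathbb R^D}e^{-b|\xi|/(4k)}d\xi.$$
The last integral is $Ck^D$, which is absorbed into $e^{C\sqrt k}$. ∎

*Proof of Theorem 2.* For a standard normal $Z$, the Hermite addition formula gives
$$\mathbb E\,\mathrm{He}_j(s+Z)^2=j!\sum_i\binom ji\frac{s^{2i}}{i!}\le j!\,e^{2|s|\sqrt j}.$$
Multiplying over coordinates and using Cauchy–Schwarz,
$$\mathbb EH_\gamma(X_{t,1})^2\le\gamma!\,\sigma^{2|\gamma|}e^{2M\sqrt{|\gamma|}/\sigma}.$$
Therefore $\mathbb E\|\hat v_0-P\|^2\le C_D/N$, where $C_D=\sum_\gamma e^{-2\sqrt{|\gamma|}}<\infty$. By (4), $\|\hat P-P\|\le2\|\hat v_0-P\|$. The same bounds hold for $Q$. Lemmas 1 and 3 now prove the first claim.

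For the second claim, let $r=\sqrt{2C_D/(\delta N)}$. Among probability measures on $B$ within distance $r$ of $\hat v_0$, let $\hat P$ have the fewest support points, counting all infinite supports as equal. If there is no such measure, set $\hat P=\delta_0$. Define $\hat Q$ in the same way from $\hat v_1$.

By Markov's inequality, both $P$ and $Q$ are feasible with probability at least $1-\delta$. On that event, $\hat P,\hat Q\in\mathcal P_m$, and both $\|\hat P-P\|$ and $\|\hat Q-Q\|$ are at most $2r$. Apply Lemmas 1 and 3 again. ∎

### S5 Proof of Corollary 1

Clearly $k_N\to\infty$, so (15) gives $h_{k_N}\to M$. Thus $\log k_N!=\log N+O(k_N)$, and $k_N\sim L_N$. Since $0<h_k\le M$, formula (6) and the two theorems imply
$$R_{N,m}=\sqrt{k!/N}\;e^{O(k)}.$$
This proves part 1. It also proves part 3, because in that case $\log k!=\{\min(2a,1)+o(1)\}\log N$.

In part 2, eventually $k=2m-1$ and $\log k!\le(1-\eta)\log N$ for some $\eta>0$. Since $k=o(\log N)$, we have $h_k\to0$. The claim follows from the second expression in (6) and $\sigma/b=4M\sigma/(\pi\lambda_0)$.

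In part 4, eventually $k=k_N$. The claim follows from the first expression in (6) and $b/M=\pi\lambda_0/(4M^2)$. ∎
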